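# A Short Proof of the Plug-and-Play Recovery Bound under the Restricted Eigenvalue Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Asif, Wohlberg, and Kamilov bounded the recovery error of *plug-and-play priors (PnP)* when the denoiser has a bounded Lipschitz residual and the measurement matrix satisfies a restricted eigenvalue condition on the range of the denoiser. We prove their theorem using one scaling limit and the triangle inequality. The proof covers every step size and initialization, and gives a smaller error term. It also shows that the two hypotheses together force the measurement matrix to have full column rank. A two-dimensional example shows that the theorem becomes false if boundedness is dropped, and we give a bound with a different rate that remains valid for undersampled measurements.

## 1 Introduction

In a linear *inverse problem*, one estimates an image $x^*\in\mathbb R^n$ from the data

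$$y=Ax^*+e,\tag{1}$$

with a known matrix $A\in\mathbb R^{m\times n}$ and unknown noise $e\in\mathbb R^m$. *Plug-and-play priors (PnP)* [1] and *regularization by denoising (RED)* [2] compute an estimate by iterations that use a denoiser $\mathsf D$ as the prior.

Liu, Asif, Wohlberg, and Kamilov [3] bounded the distance from the PnP iterates to $x^*$ under a *set-restricted eigenvalue condition (S-REC)* on the range of $\mathsf D$. The proof of their main result, [3, Theorem 2], goes through a fixed point of the iteration. It establishes contraction on the range of $\mathsf D$ and uses restricted strong convexity to show that the fixed point nearly minimizes the data misfit over the zeros of the residual. It then adapts an argument for generative priors [4] and transfers the resulting bound to the iterates.

We show that one observation replaces these steps. If the residual $\mathsf I-\mathsf D$ is bounded, then $(\mathsf D(sv)-\mathsf D(0))/s\to v$ as $s\to\infty$. Since S-REC is invariant under scaling, it passes from the range of $\mathsf D$ to all of $\mathbb R^n$. A PnP step is then an ordinary gradient step for a strongly convex quadratic, followed by a bounded perturbation, and the triangle inequality gives the theorem. The argument needs no fixed point, no projection, no operator theory, and not even continuity of $\mathsf D$.

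All proofs are given in the Supplement. Sections A and C there contain the entire proof of the main theorem, and no result of [3] is used.

## 2 Background

**PnP and RED.** Let $\|\cdot\|$ denote the Euclidean or spectral norm, and put $g(x)=\frac12\|y-Ax\|^2$. For a map $\mathsf D:\mathbb R^n\to\mathbb R^n$, write $\mathsf R:=\mathsf I-\mathsf D$ for its residual. The proximal gradient form of PnP (PnP-PGM), with step size $\gamma>0$, is

$$z^t=x^{t-1}-\gamma\nabla g(x^{t-1}),\qquad x^t=\mathsf D(z^t).\tag{2}$$

Its solutions are the fixed points of $\mathsf T:=\mathsf D(\mathsf I-\gamma\nabla g)$. The solutions of RED are the zeros of $\mathsf G:=\nabla g+\tau\mathsf R$, where $\tau>0$. We write $\mathsf{Im}$, $\mathsf{Fix}$, and $\mathsf{Zer}$ for ranges, fixed-point sets, and zero sets.

**Convergence and recovery.** Chan et al. [5] studied PnP with bounded denoisers. Ryu et al. [6] proved linear convergence for Lipschitz residuals and strongly convex $g$, and noted that strong convexity excludes compressed sensing. The analysis in [3] keeps their rate and replaces strong convexity by a form of S-REC, a condition introduced by Bora et al. [4].

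**Other related work.** Expanding a gradient step around the true signal, as we do in (10), is standard for projected gradient methods [7, 8]. The arguments closest to ours are those of Joundi, Traonmilin, and Aujol [9, Theorem 3.1], who allow a bounded perturbation of a generalized projection, and Wolf et al. [10, eq. (18)], who treat MMSE denoisers. Both use this expansion and the triangle inequality, under hypotheses different from those of [3]. Gavaskar et al. [11] obtain recovery for low-rank linear denoisers. Our contribution is Lemma 1, which makes the standard expansion sufficient under the hypotheses of [3]. We are not aware of an earlier statement of this lemma, or of another proof of [3, Theorem 2].

## 3 Recovery Analysis for PnP and RED

We first treat PnP-PGM and then compare its solutions with those of RED. The assumptions are exactly those of [3], and Theorems 1–3 are numbered as they are there.

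**Assumption 1.** *There are constants $\delta\ge0$ and $\alpha>0$ such that, for all $x,z\in\mathbb R^n$,*

$$\|\mathsf R(x)\|\le\delta\qquad\text{and}\qquad\|\mathsf R(x)-\mathsf R(z)\|\le\alpha\|x-z\|.$$

**Assumption 2 (S-REC).** *There is $\mu>0$ such that $\|A(x-z)\|^2\ge\mu\|x-z\|^2$ for all $x,z\in\mathsf{Im}(\mathsf D)$.*

Throughout,

$$\lambda:=\lambda_{\max}(A^{\mathsf T}A),\qquad\rho:=\max\{|1-\gamma\mu|,|1-\gamma\lambda|\},\qquad c:=(1+\alpha)\rho.$$

We write $d$ for the distance from $x^*$ to the closed set $\mathsf{Zer}(\mathsf R)$, with $d=\infty$ if that set is empty.

**Lemma 1.** *If $\mathsf R$ is bounded and Assumption 2 holds, then $\|Av\|^2\ge\mu\|v\|^2$ for every $v\in\mathbb R^n$. Consequently, $\mu\le\lambda$ and $\|I-\gamma A^{\mathsf T}A\|\le\rho$.*

Assumptions 1–2 therefore imply that $g$ is $\mu$-strongly convex, and in particular that $m\ge n$. This is a consequence of the hypotheses of [3], not a restriction that we add.

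We begin with the noiseless case.

**Theorem 1.** *Suppose that Assumptions 1–2 hold, $e=0$, and $\mathsf R(x^*)=0$. For every $\gamma>0$, $x^0\in\mathbb R^n$, and $t\ge1$, the iterates (2) obey*

$$\|x^t-x^*\|\le c\|x^{t-1}-x^*\|\le c^t\|x^0-x^*\|.\tag{3}$$

The main theorem allows arbitrary signals and noise.

**Theorem 2.** *Suppose that Assumptions 1–2 hold, and let $x^*\in\mathbb R^n$ and $e\in\mathbb R^m$ be arbitrary. For every $\gamma>0$, $x^0\in\mathbb R^n$, and $t\ge1$, the iterates (2) obey*

$$\|x^t-x^*\|\le\rho\|x^{t-1}-x^*\|+\gamma\sqrt\lambda\,\|e\|+\delta.\tag{4}$$

*In particular,*

$$\|x^t-x^*\|\le c\|x^{t-1}-x^*\|+\varepsilon\le c^t\|x^0-x^*\|+\varepsilon\,\frac{1-c^t}{1-c},\tag{5}$$

*where the fraction is read as $t$ when $c=1$, and*

$$\varepsilon:=(1+c)\left[\Big(1+2\sqrt{\lambda/\mu}\Big)d+\frac{2}{\sqrt\mu}\|e\|+\delta\Big(1+\frac1\alpha\Big)\right].\tag{6}$$

*If $\mathsf{Zer}(\mathsf R)\cap\mathsf{Zer}(\nabla g)\ne\varnothing$, then (5) also holds with $(1+c)\|e\|/\sqrt\mu$ in place of $\varepsilon$.*

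Statement (5)–(6) is [3, Theorem 2], which additionally requires $x^0\in\mathsf{Im}(\mathsf D)$ and is proved there for step sizes with $c<1$. The last sentence strengthens the remark in [3] that the $\delta$ term can be removed in that case.

The sharper bound (4) involves neither $d$ nor $\alpha$. Its rate $\rho$ is below one for every $0<\gamma<2/\lambda$, whereas $c<1$ is possible only when $\alpha(\lambda-\mu)<2\mu$.

The comparison with RED uses one more hypothesis.

**Assumption 3.** *For all $x,z\in\mathbb R^n$, $\|\mathsf D(x)-\mathsf D(z)\|\le\|x-z\|$.*

**Theorem 3.** *Suppose that Assumptions 1–3 hold, $0<\gamma<2/\lambda$, and $u\in\mathsf{Zer}(\mathsf R)\cap\mathsf{Zer}(\nabla g)$. Then $\mathsf{Fix}(\mathsf T)=\mathsf{Zer}(\mathsf G)=\{u\}$.*

The statement in [3] leaves the step size implicit. Our range contains every step size with $c<1$, and Section D shows that the conclusion can fail at $\gamma=2/\lambda$.

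It is suggested in [3] that boundedness is unnecessary for Theorem 1, and that Theorem 2 needs it only at the fixed points of PnP. Section 4 shows that both claims fail in general. The next result gives two statements that do hold without boundedness. Neither is needed for Theorems 1–3.

**Theorem 4.** *Suppose that $\mathsf R$ is $\alpha$-Lipschitz, but possibly unbounded, and that Assumption 2 holds. Suppose that $\mathsf{Zer}(\mathsf R)\neq\varnothing$, and let $u$ be a point of this set nearest to $x^*$.*

*(a) If $\alpha<1$, then the conclusions of Lemma 1 and Theorem 1 remain true, and (5) holds with the $\delta$ term deleted from (6).*

*(b) Let $\mathsf D$ be nonconstant and $L$-Lipschitz; one may always take $L=1+\alpha$. If $0<\gamma<2/\lambda$ and $x^0\in\mathsf{Im}(\mathsf D)$, then for every $t\ge1$,*

$$\|x^t-u\|\le Lq\,\|x^{t-1}-u\|+L\gamma\big(\lambda d+\sqrt\lambda\,\|e\|\big),\qquad q:=\sqrt{1-\gamma\mu(2-\gamma\lambda)}<1.\tag{7}$$

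Part (b) adapts the argument of [8, 9] to S-REC, and it allows $m<n$. For instance, it gives linear convergence to $x^*$ when $e=0$ and $\mathsf D$ is the orthogonal projection onto a nonzero subspace that contains $x^*$ and on which $A$ is injective.

## 4 Numerical Example

The following example can be checked by hand. Take $m=1$, $n=2$, $x^*=0$, $e=0$, and

$$A=\begin{pmatrix}2&-1\end{pmatrix},\qquad\mathsf D(a,b)=(a+3b,\,0),\qquad\gamma=\tfrac15.$$

The residual $\mathsf R(a,b)=(-3b,b)$ is Lipschitz with $\alpha=\sqrt{10}$. Both $\mathsf{Im}(\mathsf D)$ and $\mathsf{Zer}(\mathsf R)$ equal the first coordinate axis, on which S-REC holds with $\mu=4$. Since $\lambda=5$, we have $\rho=1/5$ and $c=(1+\sqrt{10})/5<1$. However,

$$(I-\gamma A^{\mathsf T}A)(1,0)=\big(\tfrac15,\tfrac25\big),\qquad\mathsf T(a,0)=\tfrac75\,(a,0).\tag{8}$$

The only fixed point of $\mathsf T$ is the origin, where the residual vanishes, yet the iterates from $x^0=(1,0)$ diverge. Thus (3) fails, and so does (5) for every finite $\delta$.

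The first vector in (8) has norm $1/\sqrt5=q>\rho$. Hence Lemma 6 in the supplement of [3], which claims the factor $\rho$ for the gradient step on an arbitrary set satisfying S-REC, is false in that generality. Its application under Assumptions 1–2 is nevertheless valid, by Lemma 1.

## 5 Conclusion and Future Work

The PnP recovery theorem of [3] follows, with a better rate and error term, from a scaling limit and the triangle inequality. The same limit shows that its hypotheses cannot hold for undersampled measurements. This does not affect the empirical findings of [3], but those findings need a different explanation.

Theorem 4(b) permits undersampling, although S-REC then forces $\mathsf{Im}(\mathsf D)$ to have empty interior. Finding checkable conditions that cover trained residual networks in this regime is a natural next step.

## Supplementary Material

Section A proves Lemma 1, and Sections B–E prove Theorems 1–4. We use the definition

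$$x^t=z^t-\mathsf R(z^t)\tag{9}$$

and the following identity, which holds for every $u\in\mathbb R^n$ because $\nabla g(x)=A^{\mathsf T}(Ax-y)$:

$$z^t-u=(I-\gamma A^{\mathsf T}A)(x^{t-1}-u)+\gamma A^{\mathsf T}(y-Au).\tag{10}$$

### A Proof of Lemma 1

Fix $v\in\mathbb R^n$. For $s>0$, put

$$v_s:=\frac{\mathsf D(sv)-\mathsf D(0)}{s}=v-\frac{\mathsf R(sv)-\mathsf R(0)}{s}.$$

Assumption 2 gives $\|Av_s\|^2\ge\mu\|v_s\|^2$. Since $\mathsf R$ is bounded, $v_s\to v$ as $s\to\infty$, so $\|Av\|^2\ge\mu\|v\|^2$. The eigenvalues of $A^{\mathsf T}A$ therefore lie in $[\mu,\lambda]$, and those of the symmetric matrix $I-\gamma A^{\mathsf T}A$ have absolute value at most $\rho$. ∎

### B Proof of Theorem 1

The map $\mathsf D=\mathsf I-\mathsf R$ is $(1+\alpha)$-Lipschitz. For any $u\in\mathsf{Zer}(\mathsf R)\cap\mathsf{Zer}(\nabla g)$, we have $\mathsf D(u)=u$, and the last term of (10) vanishes. Lemma 1 then gives

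$$\|x^t-u\|\le(1+\alpha)\|z^t-u\|\le c\|x^{t-1}-u\|.\tag{11}$$

Take $u=x^*$ and iterate. ∎

### C Proof of Theorem 2

By (9) and (10) with $u=x^*$,

$$x^t-x^*=(I-\gamma A^{\mathsf T}A)(x^{t-1}-x^*)+\gamma A^{\mathsf T}e-\mathsf R(z^t).$$

Taking norms and using Lemma 1 proves (4). Next, $\rho\le c$, $\gamma\lambda\le1+\rho$, and $\mu\le\lambda$, so

$$\gamma\sqrt\lambda=\frac{\gamma\lambda}{\sqrt\lambda}\le\frac{1+c}{\sqrt\mu}.\tag{12}$$

Hence $\gamma\sqrt\lambda\,\|e\|+\delta\le\varepsilon$, and (4) implies the first inequality in (5). Iterating it gives the second. This proves [3, Theorem 2].

For the additional assertion, let $u\in\mathsf{Zer}(\mathsf R)\cap\mathsf{Zer}(\nabla g)$. The equation $\nabla g(u)=0$ says that $A(u-x^*)$ is the orthogonal projection of $e$ onto the range of $A$. By Lemma 1, $\|u-x^*\|\le\|e\|/\sqrt\mu$. Then (11) gives

$$\|x^t-x^*\|\le c\|x^{t-1}-u\|+\|u-x^*\|\le c\|x^{t-1}-x^*\|+(1+c)\|e\|/\sqrt\mu,$$

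which we iterate as before. ∎

### D Proof of Theorem 3

Clearly $u$ belongs to both $\mathsf{Fix}(\mathsf T)$ and $\mathsf{Zer}(\mathsf G)$. If $\mathsf T(x)=x$, then Assumption 3, identity (10), and Lemma 1 give $\|x-u\|\le\rho\|x-u\|$. Since $\rho<1$, we obtain $x=u$.

If $\mathsf G(x)=0$, we pair this equation with $x-u$, as in [3]. Assumption 3 and the Cauchy–Schwarz inequality give

$$\mathsf R(x)^{\mathsf T}(x-u)=\|x-u\|^2-(\mathsf D(x)-\mathsf D(u))^{\mathsf T}(x-u)\ge0.$$

Therefore $0=\mathsf G(x)^{\mathsf T}(x-u)\ge\|A(x-u)\|^2\ge\mu\|x-u\|^2$, and again $x=u$. ∎

To see that a step-size condition is needed, take $m=n=1$, $A=1$, $y=0$, $\gamma=2$, and $\mathsf R(x)=2\max\{-1,\min\{x,1\}\}$. Assumptions 1–3 hold and $\mathsf{Zer}(\mathsf G)=\{0\}$, but $\mathsf T$ fixes every point of $[-1,1]$.

### E Proof of Theorem 4

(a) For each $w\in\mathbb R^n$, the contraction $z\mapsto w+\mathsf R(z)$ has a fixed point by Banach's theorem, and that point satisfies $\mathsf D(z)=w$. Thus $\mathsf{Im}(\mathsf D)=\mathbb R^n$, and the conclusions of Lemma 1 follow from Assumption 2. Since $\mathsf R(u)=0$, we have $\|\mathsf R(z^t)\|\le\alpha\|z^t-x^*\|+\alpha d$. Equations (9) and (10) now yield

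$$\|x^t-x^*\|\le c\|x^{t-1}-x^*\|+(1+\alpha)\gamma\sqrt\lambda\,\|e\|+\alpha d.$$

For $e=0$ and $d=0$, this gives (3). In general, (12) and $\alpha<1$ bound the last two terms by $2(1+c)\|e\|/\sqrt\mu+d$, which gives (5) without the $\delta$ term.

(b) Since $\mathsf D$ is nonconstant, Assumption 2 implies $\mu\le\lambda$, so $q\in[0,1)$. Both $x^{t-1}$ and $u=\mathsf D(u)$ lie in $\mathsf{Im}(\mathsf D)$. For $v=x^{t-1}-u$, the inequality $\|A^{\mathsf T}Av\|^2\le\lambda\|Av\|^2$ and Assumption 2 give

$$\|(I-\gamma A^{\mathsf T}A)v\|^2\le\|v\|^2-\gamma(2-\gamma\lambda)\|Av\|^2\le q^2\|v\|^2.$$

Also, $\|y-Au\|\le\sqrt\lambda\,d+\|e\|$. Inserting both estimates into (10) and using $\|x^t-u\|\le L\|z^t-u\|$ proves (7). ∎
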